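# Exact convergence criteria for the barrier-based smoothing proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua and Li proved that their smoothing proximal point algorithm solves monotone nonlinear complementarity problems (NCPs) over a closed convex cone when the barrier obeys a second-order inequality and the parameters obey three boundedness conditions. We give conditions that are necessary as well as sufficient for convergence on all solvable continuous monotone NCPs over the cone, with free variables allowed. Within the parameter range of Chua and Li, our criterion applies to every barrier that yields a smoothing approximation of the projector. The algorithm converges throughout that range if and only if the barrier grows at most linearly along each direction of the cone. For arbitrary step sizes $c_k$ and decreasing smoothing parameters $\mu_k$, and barriers whose smoothing defect decays like $\mu^a$, convergence is equivalent to $\sum c_k^2=\infty$ and $\sum c_k\mu_k^a<\infty$. This covers all barriers admitted by Chua and Li, with $a=2$, and all smoothing barriers with semialgebraic gradient.

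## 1. Introduction

The subject of this paper is the monotone *nonlinear complementarity problem* $\mathrm{NCP}_K(F)$.

> The data are a finite dimensional Euclidean space $\mathbb E$, a closed convex cone $K\neq\mathbb E$ with nonempty interior and dual cone $K^\sharp$, and a continuous monotone map $F:\mathbb E\to\mathbb E$. A solution is a point $x$ with
> $$x\in K,\qquad F(x)\in K^\sharp,\qquad \langle x,F(x)\rangle=0 .$$

Chua and Li [9] use a barrier $f$ to build a smoothing approximation $p(\cdot,\mu)$ of the projector $\mathrm{Proj}_K$. Their algorithm takes proximal steps of size $c_k$ on the smoothed normal map, and multiplies $\mu$ by $\gamma_k/(1+\gamma_k)$ at each step. Their main theorem [9, Corollary 4.2] gives convergence to a solution, if one exists and the errors are summable, under two hypotheses:
$$\sup_{x\in\operatorname{int}K}\big\langle\nabla f(x)-\nabla^2f(x)x,\ (\nabla^2f(x))^{-1}\nabla f(x)-x\big\rangle<\infty, \tag{1}$$
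$$\{c_k^{-1}\},\ \{\gamma_k\}\ \text{and}\ \{c_k\gamma_k\}\ \text{are bounded.} \tag{2}$$
The first excludes, for instance, the inverse barrier. The second forces $\mu_k$ to decrease at least geometrically.

Later work on barrier-based smoothing has concentrated on Newton methods and their rates; see, e.g., [8], [11] and [12]. Proximal iterations with a varying penalty or barrier were studied in [6], [10] and [13]. For logarithmically homogeneous barriers, the barrier gradient lies in an enlargement of the normal cone, so sufficient conditions follow from the summable-enlargement argument of Burachik, Iusem and Svaiter [5]; see also [14]. Attouch, Cabot and Czarnecki [1] obtain ergodic convergence of nonautonomous monotone flows from integrability of the Brézis–Haraux function [3]. To our knowledge, none of these works characterizes the barriers and parameters for which convergence holds.

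We allow free variables, that is, cones $K\times\mathbb R^m$ as in the experiments of [9]. We call the algorithm *universally convergent* if, with summable errors, it converges to a solution of every solvable NCP over every such cone. Our criteria use the *defect*
$$\Delta(y,\mu):=\max_{\|z-y\|\le1}\langle z-p(z,\mu),\,y-p(z,\mu)\rangle\qquad(y\in K). \tag{3}$$
This is a localized Brézis–Haraux function, and we borrow from [1] the idea of summing such a function. Localization matters: for the inverse barrier, the supremum over all $z$ is infinite at $y=0$.

For every barrier whose $p(\cdot,\mu)$ converges to $\mathrm{Proj}_K$, we prove the following.

- Under (2), universal convergence is equivalent to
$$\sum_k c_k\,\Delta(y,\mu_k)<\infty\quad\text{for every }y\in K \tag{4}$$
(Theorem 4.1).
- Universal convergence holds for all parameters satisfying (2) if and only if $\sup_x\langle\nabla f(x),y\rangle<\infty$ for every $y\in K$ (Theorem 4.2). This is the exact replacement for (1).
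- If the defect has order $\mu^a$ (Definition 3.1), then for arbitrary positive $c_k$ and $\gamma_k$, universal convergence is equivalent to $\sum c_k^2=\infty$ and $\sum c_k\mu_k^a<\infty$ (Theorem 4.3). Condition (1) implies $a=2$.
- When $\{c_k^{-1}\}$ is bounded, (4) is always sufficient, and no test of the form $\sum c_k\omega(\mu_k)<\infty$ improves on it (Theorem 4.4).

The condition $\sum c_k^2=\infty$, and the rotation example showing that it is needed, are classical for the unsmoothed method [4]. The main new ingredients are the necessity arguments. They use one variable in addition to $x\in K$, which may be free or nonnegative (Remark 4.1). We do not claim necessity for problems over $K$ alone.

Section 2 collects facts on proximal iterations, and Section 3 studies the defect. Section 4 proves the criteria, with one proof deferred to Appendix A. Section 5 applies them to Chen–Mangasarian smoothing over symmetric cones.

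## 2. Proximal point algorithm

We use the following standard facts.

**Theorem 2.1** (see [16, Chapter 12]). *Let $T$ be maximal monotone on $\mathbb E$ and $c>0$. Then $J=(I+cT)^{-1}$ is single-valued on all of $\mathbb E$, and $J$ and $I-J$ are nonexpansive. If $F:\mathbb E\to\mathbb E$ is continuous and monotone, then $F+T$ is maximal monotone.*

The next lemma is the usual quasi-Fejér estimate, with a moving reference point.

**Lemma 2.1.** *Let $c_k>0$, $\delta_k\ge0$ and $x_k+c_kv_k=x_{k-1}+c_kr_k$. Suppose that $c_k\|r_k\|$, $c_k\delta_k$ and $\|y_k-y_{k-1}\|$ are summable, and that for large $k$,*
$$\langle v_k,x_k-y_k\rangle\ge-\delta_k(1+\|x_k-y_k\|).$$
*Then $\|x_k-y_k\|$ converges and $\sum c_k^2\|v_k\|^2<\infty$.*

*Proof.* Put $W_k=1+\|x_k-y_k\|^2$ and $\varepsilon_k=c_k\|r_k\|+\|y_k-y_{k-1}\|$. Squaring $\|x_k-y_k+c_kv_k\|\le\|x_{k-1}-y_{k-1}\|+\varepsilon_k$ gives, for large $k$,
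$$(1-4c_k\delta_k)W_k+c_k^2\|v_k\|^2\le(1+\varepsilon_k)^2W_{k-1}.$$
Hence $\{W_k\}$ is bounded. It follows that $W_k+c_k^2\|v_k\|^2\le W_{k-1}+\varepsilon_k'$ with $\varepsilon_k'\geq 0$ summable, which gives both claims. □

**Lemma 2.2.** *Let $\{x_k\}$ be bounded, $\{\nu_k\}$ positive and nonincreasing, and $v\in\mathbb E$. The sums of $\nu_k\langle x_k-x_{k-1},v\rangle$, and of $\langle x_{k-1}-x_k,x_k-\nu_kv\rangle$, over finite intervals of indices are uniformly bounded above.*

*Proof.* The first claim follows from summation by parts. For the second, use also $\langle x_{k-1}-x_k,x_k\rangle\le\frac12(\|x_{k-1}\|^2-\|x_k\|^2)$. □

## 3. Smoothing approximation

By a *barrier* we mean a differentiable convex function $f$ on $\operatorname{int}K$ such that $\|\nabla f(x)\|\to\infty$ as $x$ tends to any boundary point. This includes the barriers of [9]. The subdifferential of the closure $\bar f$ equals $\nabla f$ on $\operatorname{int}K$ and is empty elsewhere [15, Theorem 26.1]. Thus $\nabla f$ is maximal monotone. Define
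$$f_\mu(x)=\mu^2f(x/\mu),\qquad p(\cdot,\mu)=(I+\nabla f_\mu)^{-1}\qquad(\mu>0).$$
As in [9], **we assume throughout that $p(z,\mu)\to\mathrm{Proj}_K(z)$ for every $z$ as $\mu\to0$.** By nonexpansiveness, this convergence is uniform on bounded sets.

The map $p$ is positively homogeneous in $(z,\mu)$. The point $w:=p(0,1)\in\operatorname{int}K$ is nonzero, and
$$\nabla f_\mu(\mu w)=-\mu w,\qquad \max\{\|p(z,\mu)\|,\|z-p(z,\mu)\|\}\le\|z\|+\mu\|w\|. \tag{5}$$
Let $B$ be the closed unit ball, and fix $e$ with $e+B\subset\operatorname{int}K$. Then $\|s\|\le\langle s,e\rangle$ for $s\in K^\sharp$.

**Lemma 3.1.** *As $\mu\to0$, $\nabla f_\mu\to0$ uniformly on each compact set $S\subset\operatorname{int}K$.*

*Proof.* Choose $\varepsilon>0$ with $S+\varepsilon B\subset K$. Then $\eta:=\max_{z\in S+\varepsilon B}\|z-p(z,\mu)\|\to0$. Let $x\in S$ and $v=\nabla f_\mu(x)$, and let $n$ be a unit vector with $\langle v,n\rangle=\|v\|$. Put $z=x+\varepsilon n$ and $v'=z-p(z,\mu)=\nabla f_\mu(p(z,\mu))$. Monotonicity gives $\langle v'-v,\varepsilon n-v'\rangle\ge0$, so $(\varepsilon-\eta)\|v\|\le\varepsilon\eta$. □

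For $y\in K$, let $g_y(z,\mu)$ be the inner product in (3), and put
$$\sigma(y)=\sup_{x\in\operatorname{int}K}\langle\nabla f(x),y\rangle,\qquad G(r)=\max_{\|z\|\le r}g_0(z,1).$$
Here $\sigma(y)=\lim_{t\to\infty}f(e+ty)/t$ is the recession function. Note that $\Delta(y,\mu)\ge g_y(y,\mu)\ge0$.

**Proposition 3.1.** *Let $y\in K$.*

(a) *For $\lambda\in[0,1]$, $g_y(y+\lambda(z-y),\mu)\ge\lambda g_y(z,\mu)$. Consequently, for $x\in\operatorname{int}K$,*
$$\langle\nabla f_\mu(x),y-x\rangle\le\Delta(y,\mu)\max\{1,\|x+\nabla f_\mu(x)-y\|\}. \tag{6}$$

(b) *$\Delta(0,\mu)=\mu^2G(1/\mu)\ge\mu^2\|w\|^2$, and $\Delta(0,\mu)/\mu$ is nondecreasing in $\mu$.*

(c) *$\Delta(y,\mu)\le(1+\|y\|)\Delta(0,\mu)+\mu\sigma(y)$, and*
$$\liminf_{\mu\to0}\Delta(y,\mu)/\mu\ge\sigma(y)/\max\{1,\|y\|\}.$$

(d) *$\Delta(y,\mu)$ is bounded for bounded $\mu$, and tends to $0$ as $\mu\to0$.*

*Proof.* (a) Let $\lambda<1$ and $z'=y+\lambda(z-y)$. Put $u=p(z,\mu)-y$, $s=p(z,\mu)-z$ and $g=\langle u,s\rangle=g_y(z,\mu)$. Define $u',s',g'$ in the same way from $z'$, and let $\kappa=\langle u,s'\rangle+\langle u',s\rangle$. Monotonicity gives $\langle u-u',s-s'\rangle\le0$, that is, $\kappa\ge g+g'$. Since $u'-\lambda u=s'-\lambda s$,
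$$0\le\langle u'-\lambda u,s'-\lambda s\rangle=g'-\lambda\kappa+\lambda^2g\le(1-\lambda)(g'-\lambda g).$$
For (6), take $z=x+\nabla f_\mu(x)$ and $\lambda=1/\max\{1,\|z-y\|\}$.

(b) Homogeneity gives $g_0(z,\mu)=\mu^2g_0(z/\mu,1)$, and $g_0(0,1)=\|w\|^2$. By (a), $\mu\, g_0(z/\mu,1)$ is nondecreasing in $\mu$.

(c) We have $g_y(z,\mu)\le g_0(z,\mu)+\mu\sigma(y)$, so (a) gives the upper bound. For the lower bound, put $x=\mu v$ in (6) with $v\in\operatorname{int}K$ fixed. Divide by $\mu$, let $\mu\to0$, and take the supremum over $v$.

(d) Boundedness follows from (5). Moreover, $g_y(z,\mu)$ tends uniformly on $y+B$ to $\langle z-\mathrm{Proj}_K z,y-\mathrm{Proj}_K z\rangle\le0$. □

**Definition 3.1.** The barrier has *linear growth* if $\sigma<\infty$ on $K$. It is *nonincreasing* if $\sigma\le0$ on $K$, that is, if $-\nabla f(x)\in K^\sharp$ for all $x$. It has *order* $a>0$ if, as $\mu\to0$, we have $\Delta(y,\mu)=O(\mu^a)$ for every $y\in K$, and $\mu^a=O(\Delta(y,\mu))$ for some $y\in K$.

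By (b) and (c), linear growth is equivalent to $\Delta(y,\mu)=O(\mu)$ for every $y\in K$. By (c), a nonincreasing barrier has order $a$ exactly when $\Delta(0,\mu)\asymp\mu^a$.

*Remark 3.1.* Parts (a)–(c) do not use the standing assumption. Since $\|p(z,\mu)-y\|^2\le g_y(z,\mu)$ for $y=\mathrm{Proj}_K(z)$, that assumption holds automatically for barriers of linear growth.

**Proposition 3.2.**

(a) *The barrier has order $2$ if and only if*
$$\vartheta:=\sup\{\langle\nabla f(x),y-x\rangle:x\in\operatorname{int}K,\ y\in K\}<\infty.$$

(b) *A twice differentiable barrier with positive definite Hessians that satisfies (1) has order $2$.*

(c) *If $\nabla f$ is semialgebraic, then $f$ has an order.*

*Proof.* (a) Scaling gives $\Delta(y,\mu)\le\vartheta\mu^2$, and Proposition 3.1(b) gives the matching lower bound. Conversely, order $2$ implies that $\sigma\le0$ on $K$ and that $G$ is bounded, by Proposition 3.1(c) and (b). Hence $\vartheta<\infty$.

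(b) Let $\kappa$ be the supremum in (1). For $x,y\in\operatorname{int}K$, put $d=x-y$ and $\psi(\tau)=\langle\nabla f_\tau(y+\tau d),d\rangle$ for $0<\tau\le1$. With $u=y/\tau+d$, completing the square gives
$$\psi'(\tau)=\langle\nabla f(u)-\nabla^2f(u)u,d\rangle+\langle\nabla^2f(u)d,d\rangle\ge-\kappa/4 .$$
By Lemma 3.1, $\psi(0+)=0$. So $\psi(1)\ge-\kappa/4$, whence $\vartheta\le\kappa/4$.

(c) By quantifier elimination [2], $\Delta$ is semialgebraic. The functions $\Delta(y,\cdot)$ therefore satisfy nonzero polynomial equations of degree bounded independently of $y$. By Puiseux's theorem, each either vanishes for small $\mu$ or is $\asymp\mu^{a(y)}$. The exponent is determined by a slope of the Newton polygon, so only finitely many exponents occur. They are positive by Proposition 3.1(d), and $\Delta(0,\cdot)>0$. The least of them is the order. □

**Example 3.1.** On $\mathbb R^n_+$, the barrier $f(x)=\sum_ix_i^{-b}/b$ with $b>0$ is nonincreasing. For $x=p(z,1)$ we have $z_i=x_i-x_i^{-b-1}$ and $g_0(z,1)=\sum_ix_i^{-b}$. Thus $G(r)\asymp r^{b/(b+1)}$, and the order is $(b+2)/(b+1)$. In particular, (1) fails.

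**Example 3.2.** On $\mathbb R_+$, let $f'(x)=x/\log(3+x)-1/x$. Then $f_\mu'(x)\to0$ for each $x>0$, which in one dimension implies the standing assumption. Taking $x=1$ in (6) gives $\Delta(2,\mu)\ge f_\mu'(1)\sim1/\log(1/\mu)$ for small $\mu$. So (4) fails even for $c_k=\gamma_k=1$.

## 4. Smoothing proximal point algorithm

We recall the algorithm of [9], with the indices of $c_k$, $\gamma_k$ and $\varphi_k$ shifted by one.

**Algorithm 4.1.** *The inputs are positive sequences $\{c_k\}$ and $\{\gamma_k\}$, a point $z_0$, and $\mu_0>0$. At step $k\ge1$, put $\mu_k=\gamma_k\mu_{k-1}/(1+\gamma_k)$, and let $z_k$ be an approximate zero of*
$$\varphi_k(z)=F(p(z,\mu_k))+z-p(z,\mu_k)+c_k^{-1}\big(p(z,\mu_k)-p(z_{k-1},\mu_{k-1})\big).$$

Every strictly decreasing positive sequence $\{\mu_k\}$ arises in this way. Since $\mu_k=\gamma_k(\mu_{k-1}-\mu_k)$,
$$\sum_kc_k\mu_k\le\mu_0\sup_kc_k\gamma_k. \tag{7}$$
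With $x_k=p(z_k,\mu_k)$, $r_k=\varphi_k(z_k)$ and $f_k=f_{\mu_k}$, the iteration reads
$$x_k+c_k\big(F(x_k)+\nabla f_k(x_k)\big)=x_{k-1}+c_kr_k. \tag{8}$$
A *run* is a sequence in $\operatorname{int}K$ satisfying (8) with $\sum c_k\|r_k\|<\infty$. It is *exact* if $r_k\equiv0$. By Theorem 2.1, exact runs exist from every $x_0\in\operatorname{int}K$.

On $K\times\mathbb R^m$ we use the barrier $(x,t)\mapsto f(x)$. Its smoothing approximation is $(p(z,\mu),t)$, and its defect at $(y,t)$ is $\Delta(y,\mu)$.

**Definition 4.1.** Fix $f$, $\{c_k\}$ and $\{\mu_k\}$. The algorithm is *universally convergent* if, for every $m\ge0$ and every continuous monotone $F$ on $\mathbb E\times\mathbb R^m$ for which $\mathrm{NCP}_{K\times\mathbb R^m}(F)$ is solvable, every run converges to a solution.

Below, $C$ denotes positive constants that do not depend on the indices.

### 4.1. A sufficient condition

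**Proposition 4.1.** *Suppose that $\sum c_k^2=\infty$, and that for each $y\in K$ there are numbers $\delta_k\ge\Delta(y,\mu_k)$ with $\sum(c_k\delta_k+|\delta_{k+1}-\delta_k|)<\infty$. Then the algorithm is universally convergent.*

*Proof.* Replacing $K$ by $K\times\mathbb R^m$, we may take $m=0$. Since $\sum c_k=\infty$, each of the convergent sequences $\{\delta_k\}$ has limit $0$. Proposition 3.1(b) then gives $\mu_k\to0$.

Let $y$ be a solution, and put $y_k=y+\delta_ke$. Take $k$ so large that $\delta_k\le1$ and, by Lemma 3.1, $\|\nabla f_k\|\le1$ on $y+e+B$. Let $x\in\operatorname{int}K$ and $v=\nabla f_k(x)$. By (6),
$$\langle v,x-y\rangle\ge-\delta_k(1+\|x-y\|+\|v\|).$$
Let $n$ be a unit vector with $\langle v,n\rangle=\|v\|$. Monotonicity of $\nabla f_k$ between $x$ and $y+e+n$ gives
$$\langle v,x-y-e\rangle\ge\|v\|-\|x-y-e-n\|.$$
Combine these inequalities with weights $1-\delta_k$ and $\delta_k$. The terms in $\|v\|$ have a nonnegative sum, so
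$$\langle\nabla f_k(x),x-y_k\rangle\ge-C\delta_k(1+\|x-y_k\|).$$
The same bound holds with $F(x)$ in place of $\nabla f_k(x)$. Indeed, apply the same weights to
$$\langle F(x),x-y\rangle\ge0,\qquad\langle F(x),x-y-e\rangle\ge\langle F(y+e),x-y-e\rangle .$$

Lemma 2.1 now applies to any run, with $v_k=F(x_k)+\nabla f_k(x_k)$. Thus $\|x_k-y\|$ converges for every solution $y$, and $\sum c_k^2\|v_k\|^2<\infty$. Since $\sum c_k^2=\infty$, there is a subsequence with $v_k\to0$ and $x_k\to\bar x$. Passing to the limit in $x_k=p(x_k-F(x_k)+v_k,\mu_k)$ gives $\bar x=\mathrm{Proj}_K(\bar x-F(\bar x))$. So $\bar x$ is a solution, and the choice $y=\bar x$ shows that $x_k\to\bar x$. □

### 4.2. Necessary conditions

**In this subsection, the algorithm is assumed to be universally convergent.** We write points of $\mathbb E\times\mathbb R$ as $u=(x,t)$. Most of the test problems force $t_k$ to increase, and the boundedness of $\{t_k\}$ then yields a summability condition.

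**Proposition 4.2.** $\sum c_k\mu_k^2<\infty$.

*Proof.* Let $F(u)=\mathrm{Proj}_{\{\|\cdot\|\le1\}}(u)-(0,1)$, which vanishes at $(0,1)$. Take an exact run with $t_0=1$. Then $\{t_k\}$ is nondecreasing, so $\rho_k:=\|u_k\|\ge1$ and
$$t_k-t_{k-1}=c_k(1-t_k/\rho_k)\ge c_k\|x_k\|^2/(2\rho_k^2).$$
The run converges, so $\sum c_k\|x_k\|^2<\infty$. By (8), (5) and the monotonicity of $\nabla f_k$,
$$\langle x_{k-1}-x_k,x_k-\mu_kw\rangle\ge c_k\langle x_k/\rho_k-\mu_kw,\,x_k-\mu_kw\rangle\ge c_k\big(\tfrac12\mu_k^2\|w\|^2-2\|x_k\|^2\big).$$
Sum over $k$ and apply Lemma 2.2. □

**Lemma 4.1.** *Let $h:\mathbb E\to[0,\infty)$ be convex and continuously differentiable. Let $y\in K$ and $q,v\in\mathbb E$, with $h(y)=0$ and $\langle q,y\rangle=2$. Suppose that real numbers $b_k$ satisfy*
$$\langle\nabla f_k(x)+\nabla h(x),\,x-\mu_kv\rangle\ge b_k\qquad\text{whenever }x\in\operatorname{int}K,\ \langle q,x\rangle\ge1 .$$
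*Then the partial sums of $\sum c_kb_k$ are bounded above.*

*Proof.* Otherwise there are finite intervals of integers $I_j\subset[j,\infty)$ with $\sum_{I_j}c_kb_k\ge j^2$. Put $T_j=\sum_{I_j}c_k$ and $\alpha_i=2^{-i}/\max\{T_1,\dots,T_i\}$, so that $\sum_{i>j}\alpha_i\le1/T_j$. Let $F=\nabla H$, where
$$H(x,t)=h(x)+\frac12\sum_{i\ge1}\alpha_i\big(2-\langle q,x\rangle-t/i\big)_+^2 .$$
The function $H$ is convex, continuously differentiable and nonnegative, and $H(y,0)=0$. The solutions of the NCP are therefore the zeros of $H$ in $K\times\mathbb R$. Letting $i\to\infty$ shows that each of them has $\langle q,x\rangle\ge2$.

An exact run is thus bounded, with $\langle q,x_k\rangle\ge1$ for large $k$. Put
$$\xi_{ki}=\alpha_i(2-\langle q,x_k\rangle-t_k/i)_+\le C\alpha_i,\qquad \xi_k=\sum_i\xi_{ki}.$$
Then (8) becomes
$$x_{k-1}-x_k=c_k\big(\nabla f_k(x_k)+\nabla h(x_k)-\xi_kq\big),\qquad t_k-t_{k-1}=c_k\sum_i\xi_{ki}/i .$$
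Splitting the sum $\xi_k$ at $i=j$ gives $c_k\xi_k\le j(t_k-t_{k-1})+Cc_k/T_j$. Hence $\sum_{I_j}c_k\xi_k\le Cj$. For large $k$, the first equation gives
$$c_kb_k\le\langle x_{k-1}-x_k,x_k-\mu_kv\rangle+Cc_k\xi_k .$$
Summing over $I_j$ and using Lemma 2.2 yields $j^2\le Cj$ for all large $j$, a contradiction. □

**Proposition 4.3.**

(a) *If $f$ is not nonincreasing, then $\sum c_k\mu_k<\infty$.*

(b) *If $\sum c_k\mu_k<\infty$, then (4) holds.*

*Proof.* (a) There are $v\in\operatorname{int}K$ and $y\in K$ such that $q=\nabla f(v)$ satisfies $\langle q,y\rangle=2$. If $\langle q,x\rangle\ge1$, monotonicity gives
$$\langle\nabla f_k(x),x-\mu_kv\rangle\ge\mu_k\langle q,x-\mu_kv\rangle\ge\mu_k-\mu_k^2\langle q,v\rangle .$$
Apply Lemma 4.1 with $h=0$, and then Proposition 4.2.

(b) Let $\tilde f(x)=f(x)-f(e)-\langle\nabla f(e),x-e\rangle\ge0$. This barrier also satisfies the standing assumption. Since $\nabla\tilde f_k=\nabla f_k-\mu_k\nabla f(e)$ and $\sum c_k\mu_k<\infty$, the barriers $f$ and $\tilde f$ have the same runs. So Lemma 4.1 applies to $\tilde f$. Define
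$$\beta_k(y)=\inf_{x\in\operatorname{int}K}\{\tilde f_k(x)+\|x-y\|\}.$$
This function is convex and nonnegative. Since $\tilde f_k(\mu_ke)=0$, we have $\beta_k(0)\le\mu_k\|e\|$.

Fix $y\in K$. If $\|z-y\|\le1$ and $x=p(z,\mu_k)$, then (5) bounds $x$ and $\nabla\tilde f_k(x)$ uniformly. So, for each $x'\in\operatorname{int}K$,
$$g_y(z,\mu_k)\le\langle\nabla\tilde f_k(x),x'-x\rangle+C\|y-x'\|+C\mu_k\le\tilde f_k(x')+C\|y-x'\|+C\mu_k .$$
Thus $\Delta(y,\mu_k)\le C(\beta_k(y)+\mu_k)$, and it suffices to show that $\sum c_k\beta_k(y)<\infty$.

Suppose that this sum diverges. Then $y\ne0$. Partition the positive integers into consecutive finite intervals $I_j$ with $\sum_{I_j}c_k\beta_k(y)\ge2^j$, and put $T_j=\sum_{I_j}c_k$. Let $d(x)$ be the distance from $x$ to the line $\mathbb Ry$, and define
$$h(x)=\sum_{j\ge1}2^{-j}\Big(\sqrt{d(x)^2+T_j^{-2}}-T_j^{-1}\Big).$$
Then $h$ is convex, nonnegative, continuously differentiable and $1$-Lipschitz. It vanishes on $\mathbb Ry$, and $h\ge2^{-j}(d-1/T_j)$ for each $j$.

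Let $q=y/\|y\|^2$, and let $x\in\operatorname{int}K$ have $\lambda:=\langle q,x\rangle\ge1$. Then $d(x)=\|x-\lambda y\|$, and convexity of $\beta_k$ gives
$$\tilde f_k(x)+d(x)\ge\beta_k(\lambda y)\ge\beta_k(y)-\beta_k(0).$$
Hence, for $k\in I_j$,
$$\begin{aligned}\langle\nabla\tilde f_k(x)+\nabla h(x),x-\mu_ke\rangle&\ge\tilde f_k(x)+h(x)-h(\mu_ke)\\&\ge2^{-j}\big(\beta_k(y)-1/T_j\big)-2\mu_k\|e\|=:b_k .\end{aligned}$$
Now $\sum_{I_j}c_kb_k\ge1-2^{-j}-2\|e\|\sum_{I_j}c_k\mu_k$, so the partial sums of $\sum c_kb_k$ are unbounded above. This contradicts Lemma 4.1, applied at the point $2y$. □

**Proposition 4.4.** *If $f$ is nonincreasing and has order $a<2$, then $\sum c_k\mu_k^a<\infty$.*

The proof is in Appendix A.

**Proposition 4.5.** *If (4) holds, then $\sum c_k^2=\infty$.*

*Proof.* Choose $\varepsilon\in(0,1)$ and a finite set $Y\subset K$ whose convex hull contains $e+2\varepsilon B$. By Lemma 3.1 and continuity, the gradients $\nabla f_k$ are uniformly bounded on $e+\varepsilon B$. For $x$ in this ball, (6) gives
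$$\varepsilon\|\nabla f_k(x)\|\le\max_{y\in Y}\langle\nabla f_k(x),y-x\rangle\le C\sum_{y\in Y}\Delta(y,\mu_k).$$
Fix a unit vector $n$, and let $F(x,t)=(-tn,\langle n,x-e\rangle)$. This map is monotone and vanishes at $(e,0)$.

Define complex numbers by $\zeta_0=\varepsilon$ and $\zeta_k=\zeta_{k-1}/(1+\mathrm ic_k)$. The points $(x_k,t_k)=(e+(\operatorname{Re}\zeta_k)n,\operatorname{Im}\zeta_k)$ satisfy (8) with $r_k=(\nabla f_k(x_k),0)$. By (4), they form a run. Its limit is a solution in the interior of the cone, and hence a zero of $F$. Therefore $|\zeta_k|^2=\varepsilon^2\prod_{j\le k}(1+c_j^2)^{-1}\to0$, which gives the claim. □

**Proposition 4.6.** *For each $y\in K$, the sequence $\{c_k\Delta(y,\mu_k)\}$ is bounded.*

*Proof.* Suppose that $c_k\Delta(y,\mu_k)\to\infty$ along an infinite set $N$ of indices, on which this product is at least $1$. Limits below are taken along $N$. Proposition 3.1(d) gives $c_k\to\infty$, and Proposition 4.2 then gives $\mu_k\to0$.

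Apply Proposition 3.1(a) with $\lambda=(c_k\Delta(y,\mu_k))^{-1/2}$. We obtain points $\bar z_k\to y$ such that $g_k:=g_y(\bar z_k,\mu_k)>0$ and $c_kg_k\to\infty$. Put $\bar x_k=p(\bar z_k,\mu_k)$ and $\bar s_k=-\nabla f_k(\bar x_k)=\bar x_k-\bar z_k$. Then $\bar x_k\to y$, $\bar s_k\to0$ and $g_k=\langle\bar s_k,\bar x_k-y\rangle\to0$. Define
$$\tau_k=\tfrac12\sqrt{c_kg_k},\qquad\bar u_k=(\bar x_k,\tau_k),\qquad q_k=(\bar s_k,-\tau_k/c_k),$$
$$\ell_k(u)=\langle q_k,u-(y,0)\rangle-g_k/4 .$$
Then $\tau_k\to\infty$, $q_k\to0$ and $\ell_k(\bar u_k)=g_k/2$. For fixed $i$, we have $\ell_i(\bar u_k)\le\langle\bar s_i,\bar x_k-y\rangle-g_i/4<0$ for large $k$. After thinning $N$, we may therefore assume, for all $k\in N$, that
$$\ell_i(\bar u_k)\le0\quad(i\in N,\ i<k),\qquad c_k\sum_{i\in N,\,i>k}\|q_i\|\le1 .$$

Let
$$F(u)=\sum_{i\in N}\min\{1,(2\ell_i(u)/g_i)_+\}\,q_i .$$
This is a uniformly convergent sum of continuous monotone maps, and $F(y,0)=0$. For $k\in N$, we have $F(\bar u_k)=q_k+q_k'$ with $c_k\|q_k'\|\le1$. Consequently
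$$\bar u_k+c_k\big(F(\bar u_k)+(\nabla f_k(\bar x_k),0)\big)=(\bar x_k,0)+c_kq_k' .$$
By Theorem 2.1, an exact run satisfies $\|u_k-\bar u_k\|\le\|u_{k-1}-(\bar x_k,0)\|+1$ for $k\in N$. Since $\tau_k\to\infty$, the run is unbounded, a contradiction. □

### 4.3. Convergence criteria

**Theorem 4.1.** *Let $\{c_k^{-1}\}$ be bounded. Then (4) implies universal convergence. The converse holds if $\sum c_k\mu_k<\infty$, or if $f$ is not nonincreasing. In particular, under (2), universal convergence is equivalent to (4).*

*Proof.* Under (4), the numbers $\delta_k=\Delta(y,\mu_k)$ are summable, so Proposition 4.1 applies. The converse is Proposition 4.3. The last statement follows from (7). □

**Theorem 4.2.** *The algorithm is universally convergent for all parameters satisfying (2) if and only if $f$ has linear growth.*

*Proof.* Linear growth gives $\Delta(y,\mu)=O(\mu)$, so (4) follows from (7).

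Suppose instead that $\sigma(y)=\infty$ for some $y\in K$. Then $\Delta(y,\mu)/\mu\to\infty$ by Proposition 3.1(c). Inductively choose $\gamma_k\le1$ so small that $\Delta(y,\mu_k)/\mu_k\ge2/\mu_{k-1}$, and put $c_k=1/\gamma_k$. Then (2) holds and $c_k\mu_k\ge\mu_{k-1}/2$, so $c_k\Delta(y,\mu_k)\ge1$. By Theorem 4.1, universal convergence fails. □

**Theorem 4.3.** *Let $f$ have order $a$, and let $\{c_k\}$ and $\{\gamma_k\}$ be arbitrary positive sequences. The algorithm is universally convergent if and only if*
$$\sum_kc_k^2=\infty\qquad\text{and}\qquad\sum_kc_k\mu_k^a<\infty. \tag{9}$$

*Proof.* By Proposition 3.1(d) and the definition of order, $\Delta(y,\mu)\le C_y\mu^a$ on $(0,\mu_0]$. Sufficiency follows from Proposition 4.1, with the decreasing sequence $\delta_k=C_y\mu_k^a$.

For necessity, we first show that $\sum c_k\mu_k^a<\infty$. If $\mu_k\not\to0$, Proposition 4.2 gives $\sum c_k<\infty$, and the claim follows. Let $\mu_k\to0$. If $f$ is not nonincreasing, Proposition 4.3 gives (4), and hence the claim. If $f$ is nonincreasing, then $a\le2$ by Proposition 3.1(b), and Proposition 4.2 or 4.4 applies.

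The claim implies (4), so Proposition 4.5 gives $\sum c_k^2=\infty$. □

For example, take $c_k=1$ and $\mu_k=(k+1)^{-\theta}$, which (2) does not permit. With any barrier satisfying (1), universal convergence holds exactly when $\theta>1/2$. With the inverse barrier $\sum_i1/x_i$, it holds exactly when $\theta>2/3$.

**Theorem 4.4.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. The following are equivalent.*

(a) *The algorithm is universally convergent whenever $\{c_k^{-1}\}$ is bounded and $\sum c_k\omega(\mu_k)<\infty$.*

(b) *For each $y\in K$, $\Delta(y,\mu)=O(\omega(\mu))$ as $\mu\to0$.*

*Proof.* The conditions in (a) force $\mu_k\to0$, so (b) implies (a) by Theorem 4.1.

If (b) fails at $y$, choose a strictly decreasing sequence with $\omega(\mu_k)\le2^{-k}$ and $\Delta(y,\mu_k)\ge4^k\omega(\mu_k)$. Put $c_k=2^{-k}/\omega(\mu_k)\ge1$. Then $\sum c_k\omega(\mu_k)<\infty$, while $c_k\Delta(y,\mu_k)\ge2^k$. By Proposition 4.6, (a) fails. □

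*Remark 4.1.* The necessity statements also hold if universal convergence is replaced by convergence on all solvable NCPs over $K\times\mathbb R_+$, with barrier $f(x)-\log t$. This barrier has positive definite Hessians whenever $f$ does, as required in [9].

To see this, first take $F=0$. An exact run has $t_k-t_{k-1}=c_k\mu_k^2/t_k$, so $\sum c_k\mu_k^2<\infty$. Next, every run used in Section 4.2 and Appendix A has $m\le1$ and $\{t_k\}$ bounded below; when $m=0$, append a constant variable. Translate $t$ so that $t\ge1$ along the run and at one solution. The extra term $\mu_k^2/t_k$ is then a summable error, and solutions with $t>0$ are the same for both cones.

## 5. Symmetric cone complementarity problem

Let $K$ be the cone of squares of a Euclidean Jordan algebra with the trace inner product. Let $d$ be an even, piecewise continuous probability density with finite first moment and unbounded support. These are Assumptions (A1)–(A3) of [9]. The Chen–Mangasarian function [7] is
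$$\pi(\lambda)=\int(\lambda-t)_+\,d(t)\,dt .$$
Define $p(z,\mu)$ by applying $\lambda\mapsto\mu\pi(\lambda/\mu)$ to the eigenvalues of $z$.

As in [9, Section 5], $p$ is derived from the convex spectral function $f$ whose scalar derivative is $\pi^{-1}(\lambda)-\lambda$. This derivative tends to $-\infty$ as $\lambda\to0$, so $f$ is a barrier in our sense. It may nevertheless stay bounded at the boundary, as it does for the neural network smoothing map.

The convergence result [9, Corollary 5.1] assumes in addition that $t^3d(t)$ has a finite limit. That assumption can be dropped, and for tails of power type the parameters can be characterized. Put $D(t)=\int_t^\infty d$.

**Corollary 5.1.** *For every density $d$ as above, the algorithm is universally convergent whenever $\sum c_k^2=\infty$ and $\sum c_k\mu_k<\infty$, and in particular under (2). If $D(t)=O(t^{-2})$ as $t\to\infty$, universal convergence is equivalent to (9) with $a=2$. If $D(t)\asymp t^{-a}$ with $1<a<2$, it is equivalent to (9) with that exponent.*

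*Proof.* Since $d$ is even, $\pi(\lambda)-\lambda=\pi(-\lambda)>0$. So $f$ is nonincreasing, and Proposition 4.1 applies with $\delta_k=C_y\mu_k$. Moreover,
$$g_0(z,1)=\sum_i\pi(\lambda_i(z))\,\pi(-\lambda_i(z)),\qquad\pi(-\lambda)=\int_\lambda^\infty D(t)\,dt .$$
The even function $\pi(\lambda)\pi(-\lambda)$ is bounded in the first case, and is $\asymp|\lambda|^{2-a}$ for large $|\lambda|$ in the second. By Proposition 3.1(b), the order is $2$ or $a$, respectively. Apply Theorem 4.3. □

## 6. Conclusion

We have characterized universal convergence of the smoothing proximal point algorithm for every smoothing barrier under the parameter conditions (2). We have also characterized it for all positive parameters when the barrier has an order. The latter class contains all barriers admitted in [9] and all smoothing barriers with semialgebraic gradient.

For barriers without an order, two cases are not fully characterized here. One is that of steps not bounded away from zero. The other is that of nonincreasing barriers with $\sum c_k\mu_k=\infty$. In these cases we have the sufficient condition of Proposition 4.1 and the necessary conditions of Section 4.2, but we do not prove that they coincide.

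## Appendix A. Proof of Proposition 4.4

We first show that the defect is controlled by one gradient and one point, which may come from different runs.

**Lemma A.1.** *Let $f$ be nonincreasing of order $a<2$, and let $R>0$. There is $C$ such that, for all small $\mu$ and all $x,x'\in\operatorname{int}K$ with $\|x\|\le R$ and $\|\nabla f_\mu(x')\|\le R$,*
$$\mu^a\le C\big(\|\nabla f_\mu(x)\|+\|x'\|\big).$$

*Proof.* Put $b=2-a>0$, so that $G(r)\asymp r^b$ as $r\to\infty$. Write $s=-\nabla f(x)$ and $s'=-\nabla f(x')$. For $r>\|w\|$, define
$$P(r)=\min_{\|x\|\le r}\bar f(x),\qquad Q(r)=\min_x\{\bar f(x)+r\|x\|\},\qquad\Psi=Q-P .$$
The second minimum exists because $\bar f(x)\ge f(w)-\langle w,x-w\rangle$. The function $\Psi$ is nondecreasing. We claim that $\Psi(r)\asymp r^b$.

For the lower bound, the gradient inequality gives
$$Q(r)\ge f(x)+\langle s,x\rangle\qquad\text{whenever }\|s\|\le r. \tag{A.1}$$
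If also $\|x\|\le r$, then $\Psi(r)\ge\langle s,x\rangle=g_0(x-s,1)$. By (5), $\Psi(r)\ge G(r-\|w\|)$.

For the upper bound, let $x$ be a minimizer for $P(r)$ or $Q(r)$. The optimality conditions show that $x\in\operatorname{int}K$ and that $s$ is a nonnegative multiple of $x$. For $P$, either $\|x\|=r$ or $s=0$. For $Q$, $\|s\|=r$.

Monotonicity gives $\langle s-w,x-w\rangle\le0$, whence $(\|s\|-\|w\|)(\|x\|-\|w\|)\le0$. In every case, therefore, $\|x\|\le r$ and $\|s\|\le r$. So $\|x-s\|\le r$ and $\|s\|\|x\|\le G(r)$. Using the respective minimizers, we get
$$P(2r)\ge P(r)-2r\|s\|+\langle s,x\rangle\ge P(r)-G(r),$$
$$Q(2r)\le Q(r)+r\|x\|\le Q(r)+G(r).$$
Thus $\Psi(2r)\le\Psi(r)+2G(r)$. Summing over dyadic scales gives $\Psi(r)=O(r^b)$, which proves the claim.

Consequently there is $A>1$ with $\Psi(Ar)-\Psi(r)\ge r^b$ for all large $r$. Now let $x,x'\in\operatorname{int}K$ satisfy $\|x\|\le r$ and $\|s'\|\le r$. The gradient inequality and (A.1) give
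$$P(r)-P(Ar)\le f(x)-P(Ar)\le(A+1)r\|s\|,$$
$$Q(Ar)-Q(r)\le Ar\|x'\|-\langle s',x'\rangle\le(A+1)r\|x'\| .$$
Adding these yields $r^{b-1}\le(A+1)(\|s\|+\|x'\|)$. The lemma follows on applying this to $x/\mu$ and $x'/\mu$ with $r=R/\mu$. □

*Proof of Proposition 4.4.* By Proposition 4.2, we may assume that $\mu_k\to0$. We use two exact runs, both of which converge.

First take $F=0$, and put $s_k=-\nabla f_k(x_k)\in K^\sharp$. Then $c_k\|s_k\|\le c_k\langle s_k,e\rangle=\langle x_k-x_{k-1},e\rangle$, so $\sum c_k\|s_k\|<\infty$.

Next let $L=K\cap(-K)$, so that $K^\sharp$ spans $L^\perp$. Choose $q$ in the relative interior of $K^\sharp$, scaled so that $\langle q,x\rangle\ge\|x\|$ on $K\cap L^\perp$. Take the monotone linear map $F(x,t)=(tq,-\langle q,x\rangle)$, and an exact run $(x_k',t_k)$ with $x_0'\in L^\perp\cap\operatorname{int}K$. With $s_k'=-\nabla f_k(x_k')\in K^\sharp$,
$$x_k'-x_{k-1}'=c_k(s_k'-t_kq),\qquad t_k-t_{k-1}=c_k\langle q,x_k'\rangle .$$
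Hence $x_k'\in L^\perp$ for all $k$, and $\sum c_k\|x_k'\|<\infty$.

Choose $R>0$ with $R\ge\|x_k\|$ and $R\ge2t_k\langle q,e\rangle$ for all $k$. Then
$$c_k\|s_k'\|\le c_k\langle s_k',e\rangle\le\langle x_k'-x_{k-1}',e\rangle+c_kR/2 .$$
For large $k$, we also have
$$\mu_k^a\le C(\|s_k\|+\|x_k'\|)+\mu_k^a\|s_k'\|/R .$$
This follows from Lemma A.1 if $\|s_k'\|\le R$, and is trivial otherwise. Combining the last two inequalities gives
$$\tfrac12c_k\mu_k^a\le Cc_k(\|s_k\|+\|x_k'\|)+R^{-1}\mu_k^a\langle x_k'-x_{k-1}',e\rangle .$$
By the two summability statements above and Lemma 2.2, the partial sums of the right-hand side are bounded above. Hence $\sum c_k\mu_k^a<\infty$. □
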